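# Towards Optimal Certified Unlearning from Unbiased Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning estimates the retrained model and hides the error under Gaussian noise. For large models the estimate often comes from a stochastic solver whose sampling error has mean zero, yet the noise is calibrated to the norm of that error alone. We determine what unbiasedness is worth. Suppose each of $k$ requests is served by $N$ independent unbiased estimates of the retrained model, all within distance $R$ of a known point. For $\delta\le 1/40$, the least noise level at which the $k$ releases can be within total variation $\delta$ of noisy retraining is
$$\Theta\!\left(\frac{R}{\sqrt N}\Big(\frac{\sqrt k}{\delta}\Big)^{\frac1{N+1}}\right),$$
with absolute constants in every dimension. The usual $\sqrt k$ growth thus becomes $k^{1/4}$ with one estimate and $k^{1/6}$ with two, and it disappears with logarithmically many. Averaging the estimates and adding noise never gets below $k^{1/4}$. We also give a nearly optimal linear-time mechanism, and the exact certificate of the usual additive mechanism for an unbiased error.

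## 1. Introduction

Privacy law allows users to withdraw their data, and a trained model is one of the places where that data persists. Retraining after every withdrawal is usually too expensive. Certified unlearning (Guo et al., 2020; Sekhari et al., 2021) replaces it with two cheaper steps: estimate the retrained model, and add enough Gaussian noise to hide the error.

To make the first step affordable for deep neural networks, Zhang et al. (2024) compute a damped Newton update with LiSSA (Agarwal et al., 2017), which applies an inverse Hessian by sampling retained examples. They prove that LiSSA is asymptotically unbiased (their Proposition 3.5). Their certificate, however, sees only the norm of the error (their Theorems 2.3 and 3.6). It charges a sampling error as much as an error that always points towards the deleted data. Recent certificates for whole sequences of releases also rest on norm bounds (Kuang & Xia, 2026; Shang et al., 2026). We therefore ask: *how much noise does certified unlearning need when the estimates of the retrained model are right on average?*

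We answer this question in three steps. First, we keep the usual mechanism and find its exact certificate. In every dimension, the worst unbiased error is a fair coin flip along a single direction, and the noise needed for $k$ releases falls from order $\sqrt k$ to order $k^{1/4}$. Second, we allow $N$ independent estimates per request. Averaging them does not improve the exponent, but a different mechanism reaches $k^{1/(2N+2)}$, and we prove that no mechanism does better. Finally, we give a linear-time variant that uses the estimates only to choose the signs of Gaussian vectors. We extend the results to estimates with a bounded bias, which covers the Newton–LiSSA update.

## 2. Certified Unlearning

***Preliminary.*** A model in $\mathbb R^d$ receives $k$ unlearning requests, each of which may depend on the earlier releases. Let $w_t^*$ be the model retrained on the data that remain after request $t$. We condition on the random seeds of training and of the requester, so $w_t^*$ is determined by the first $t-1$ releases.

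*Noisy retraining* at level $\sigma$ releases $w_t^*+Y_t$, with independent $Y_t\sim\mathcal N(0,\sigma^2I)$. Let $Q$ be the joint law of these $k$ releases, and let $P$ be the joint law of the releases of the unlearning process.

**Definition 2.1.** The process is $(\varepsilon,\delta)$-*certified at noise level* $\sigma$ if, for every event $\mathcal T$,
$$P(\mathcal T)\le e^\varepsilon Q(\mathcal T)+\delta,\qquad Q(\mathcal T)\le e^\varepsilon P(\mathcal T)+\delta .$$

For $k=1$, this is the guarantee used by Zhang et al. For larger $k$, it is the pathwise guarantee of Shang et al. (2026). The case $\varepsilon=0$ means $\mathrm{TV}(P,Q)\le\delta$.

***Certified Unlearning and Unbiasedness.*** The *additive mechanism* releases $\tilde w_t+Y_t$, where $\tilde w_t$ estimates $w_t^*$. If we know only that $\|\tilde w_t-w_t^*\|\le\Delta$, its exact certificate is
$$\delta_\mu(\varepsilon)=\Phi\Big(\frac\mu2-\frac\varepsilon\mu\Big)-e^\varepsilon\,\Phi\Big(-\frac\mu2-\frac\varepsilon\mu\Big)$$
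with $\mu=\sqrt k\,\Delta/\sigma$, where $\Phi$ is the standard normal distribution function (Balle & Wang, 2018; Dong et al., 2022). Our first theorem is the counterpart for unbiased errors.

**Theorem 2.2.** *Let $a=\Delta/\sigma$, let $\xi_1,\dots,\xi_k$ be independent standard normal variables, and put*
$$\Lambda_k=\prod_{t=1}^k e^{-a^2/2}\cosh(a\xi_t).$$
*Consider all estimators such that $\|\tilde w_t-w_t^*\|\le\Delta$ and $\tilde w_t$ has mean $w_t^*$ given the past. In any dimension, the additive mechanism is $(\varepsilon,\delta)$-certified for all of them if and only if*
$$\delta\ge\max\big\{\mathbb E(\Lambda_k-e^\varepsilon)_+,\ \mathbb E(1-e^\varepsilon\Lambda_k)_+\big\}.$$
*For fixed $\mu>0$ and $\sigma=\Delta\,(k/(2\mu^2))^{1/4}$, the right side tends to $\delta_\mu(\varepsilon)$ as $k\to\infty$.*

All proofs are in Appendix A. Theorem 2.2 requires no change to the algorithm. To see its scale, take $k=10^4$ and $\mu=1$. The norm bound requires $\sigma=100\Delta$, while the limiting formula gives $\sigma\approx8.4\Delta$.

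## 3. Methodology

***Existing Studies.*** A stochastic solver can be run several times. We model this as follows.

**Assumption 3.1.** For request $t$, we are given an *anchor* $z_t$ and then estimates $\tilde w_{t,1},\dots,\tilde w_{t,N}$. Conditionally on everything generated earlier, including $z_t$, the estimates are independent, have mean $w_t^*$, and satisfy $\|\tilde w_{t,i}-z_t\|\le R$.

The anchor may depend on the deleted data. Typically it is the model from which the update starts. If the errors are bounded by $\Delta$, one additional estimate can serve as the anchor, with $R=2\Delta$. A *mechanism* is any randomized map from anchors and estimates to releases.

The standard practice is to average independent runs (Agarwal et al., 2017). The variance of the average, however, stays visible beneath the added noise.

**Proposition 3.2.** *Let $0<\varepsilon+\delta\le1/40$. If releasing $\frac1N\sum_i\tilde w_{t,i}+Y_t$ is $(\varepsilon,\delta)$-certified whenever Assumption 3.1 holds, then*
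$$\sigma\ge\frac{R}{6\sqrt N}\Big(\frac{\sqrt k}{\varepsilon+\delta}\Big)^{1/2}.$$

***Approximation Error.*** To do better, we estimate the density of the desired release. Fix a request and drop the index $t$. Put $X_i=(\tilde w_i-z)/\sigma$ and $\theta=\mathbb EX_i$, and let $\varphi$ be the standard Gaussian density. We want to sample from $\varphi(y-\theta)=e^{-\langle\theta,\nabla\rangle}\varphi(y)$.

Draw an independent $T\sim\mathrm{Gamma}(N+1)$, with density $u^Ne^{-u}/N!$, and set $v_i=X_i/T$. Since $\mathbb E\,T^{-j}=(N-j)!/N!$ for $j\le N$, we have
$$\mathbb E\prod_{i=1}^N\big(1-\langle v_i,\nabla\rangle\big)=\sum_{j=0}^N\frac{(-\langle\theta,\nabla\rangle)^j}{j!}.\tag{1}$$
The right side agrees with the desired translation through order $N$. It depends on the law of the estimates only through their mean.

For $S\subseteq\{1,\dots,N\}$, define the polynomial $W_S$ by $W_S\varphi=\prod_{i\in S}(1-\langle v_i,\nabla\rangle)\varphi$, and write $W$ when $S$ is the full set. Then $W_\emptyset=1$ and, for $i\notin S$,
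$$W_{S\cup\{i\}}(y)=\big(1+\langle v_i,y\rangle\big)W_S(y)-\sum_{j\in S}\langle v_i,v_j\rangle\,W_{S\setminus\{j\}}(y).\tag{2}$$
The function $W\varphi$ integrates to one but can be negative. We use (2) to show that it is positive outside a very unlikely set, unless $T$ is very small. Algorithm 1 discards both exceptions.

> **Algorithm 1: Optimal release for one request**
>
> **Input:** anchor $z$; estimates $\tilde w_1,\dots,\tilde w_N$; radius $R$; noise level $\sigma$.
>
> 1. Draw $T\sim\mathrm{Gamma}(N+1)$ and set $v_i=(\tilde w_i-z)/(\sigma T)$.
> 2. If $T<6R\sqrt{N+1}/\sigma$, release a draw from $\mathcal N(z,\sigma^2I)$ and stop.
> 3. Draw $y\sim\mathcal N(0,I)$. If $\max_i|\langle v_i,y\rangle|\le2/3$, accept $y$ with probability $W(y)/2^N$. Repeat until some $y$ is accepted.
> 4. Release $z+\sigma y$.

**Lemma 3.3.** *Let the estimates be independent, with common mean $\bar w$ and within distance $R$ of $z$. If $\sigma\ge32R/\sqrt{N+1}$, then Algorithm 1 is well defined and its output law $q$ satisfies*
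$$\chi^2\big(q\,\big\|\,\mathcal N(\bar w,\sigma^2I)\big)\le\Big(\frac{32R}{\sigma\sqrt{N+1}}\Big)^{2N+2}.$$

Applying the lemma to every request gives the upper bound.

**Theorem 3.4.** *Let $0<\delta\le1$. Under Assumption 3.1, Algorithm 1 is $(0,\delta)$-certified whenever*
$$\sigma\ge\frac{32R}{\sqrt{N+1}}\Big(\frac{\sqrt k}{\delta}\Big)^{\frac1{N+1}}.$$

In particular, once $N+1\ge\log_2(\sqrt k/\delta)$, the noise level $64R/\sqrt{N+1}$ suffices. This is the order of the worst-case standard deviation of the average itself. Next, we show that the whole tradeoff is optimal.

**Theorem 3.5.** *Suppose a mechanism is $(\varepsilon,\delta)$-certified at level $\sigma$ for all sequences of retrained models and estimates that satisfy Assumption 3.1. It may see all $kN$ estimates before releasing anything.*

1. *If $0<\varepsilon+\delta\le1/40$, then*
$$\sigma\ge\frac{R}{15\sqrt{N+1}}\Big(\frac{\sqrt k}{\varepsilon+\delta}\Big)^{\frac1{N+1}}.$$
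2. *If $\varepsilon\ge0$ is arbitrary, $\delta\le1/4$ and $k>4^{N+1}(2\varepsilon+3)$, then*
$$\sigma\ge\frac{R}{2\sqrt{N+1}}\Big(\frac{k}{2\varepsilon+3}\Big)^{\frac1{2N+2}}.$$

For $\varepsilon=0$, part 1 matches Theorem 3.4 up to an absolute constant, for all $N$, $k$ and $d$. For $\varepsilon>0$, the two differ by the further factor $(1+\varepsilon/\delta)^{1/(N+1)}$, which is at most $e$ when $N\ge\ln(1/\delta)$. Part 2 shows that no fixed budget $\varepsilon$ improves the exponent of $k$.

***Computational Efficiency.*** Algorithm 1 takes expected time $O(N2^N(d+2^N))$, so it suits only small $N$. For large $N$, we split the noise into $N$ pieces and apply one factor of (1) to each piece. A single factor can be realized by a biased sign flip. Let $\mathrm{clip}$ denote projection onto $[-1,1]$.

> **Algorithm 2: Linear-time release for one request**
>
> **Input:** anchor $z$; estimates $\tilde w_1,\dots,\tilde w_N$; noise level $\sigma$.
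>
> 1. Draw $T\sim\mathrm{Gamma}(N+1)$ and set $v_i=(\tilde w_i-z)/(\sigma T)$.
> 2. Independently for each $i$, draw $g_i\sim\mathcal N(0,I)$ and then a sign $b_i\in\{\pm1\}$ with mean $\mathrm{clip}(\sqrt N\langle v_i,g_i\rangle)$.
> 3. Release $z+\frac{\sigma}{\sqrt N}\sum_ib_ig_i$.

**Theorem 3.6.** *Let $0<\delta\le1$ and $\ell=\ln(ek(N+1)/\delta)$. Under Assumption 3.1, Algorithm 2 is $(0,\delta)$-certified whenever*
$$\sigma\ge\frac{40R\sqrt{\min\{N+1,\ell\}}}{\sqrt{N+1}}\Big(\frac{\sqrt k}{\delta}\Big)^{\frac1{N+1}}.$$

Algorithm 2 takes time $O(Nd)$. It is optimal up to a constant for every fixed $N$, and it never loses more than a factor $O(\sqrt\ell)$.

## 4. Practical Consideration

***Biased Estimates.*** A stochastic Newton update is centered near the exact Newton point, which differs from the retrained model. Only this bias has to be paid for at the usual rate.

**Proposition 4.1.** *In Assumption 3.1, replace the common conditional mean by any $\bar w_t$ with $\|\bar w_t-w_t^*\|\le B$. Suppose $\sigma\ge B\sqrt k/\mu$ and $\sigma$ satisfies the condition of Theorem 3.4 or Theorem 3.6. Then the corresponding algorithm is $(\varepsilon,\ \delta_\mu(\varepsilon)+e^\varepsilon\delta)$-certified for every $\varepsilon\ge0$.*

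***LiSSA and Nonconvergence.*** Following Zhang et al., suppose each loss $l(\cdot,x)$ has an $L$-Lipschitz gradient and an $M$-Lipschitz Hessian. Let $\mathcal L$ be the average loss on the retained data. We take a damping coefficient $\lambda>L$, so that every sampled matrix below is positive definite, and set $H=\lambda+L$.

Given an anchor $z$ and a gradient vector $r$, one LiSSA run draws retained examples $x_1,\dots,x_s$ independently and uniformly, and computes
$$p_0=r,\qquad p_j=r+\Big(I-\frac{\nabla^2l(z,x_j)+\lambda I}{H}\Big)p_{j-1},\qquad \tilde w=z-\frac{p_s}{H}.$$

**Proposition 4.2.** *Let $\|r\|\le G$ and $R=G/(\lambda-L)$, and let $w^{\rm N}=z-(\nabla^2\mathcal L(z)+\lambda I)^{-1}r$ be the exact Newton point. Then*
$$\|\tilde w-z\|\le R,\qquad\|\mathbb E\tilde w-w^{\rm N}\|\le R\Big(\frac{2L}{\lambda+L}\Big)^{s+1}.$$
*If, in addition, the retrained model $w^*$ minimizes $F=\mathcal L+\frac\lambda2\|\cdot\|^2$ and $r=\nabla F(z)$, then $\|w^{\rm N}-w^*\|\le MR^2/(2(\lambda-L))$.*

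The anchor need not be a minimizer, so training may have stopped early. Together, Propositions 4.1 and 4.2 transfer any error bound for the exact Newton point to LiSSA, up to a truncation term that decays geometrically in $s$. If that bound calls for noise $\sigma$, the same noise suffices with $O(R^2/\sigma^2+\ln(ek/\delta))$ runs per request for Algorithm 1, and $O((1+R^2/\sigma^2)\,\ell)$ runs for Algorithm 2.

***Scope of the Results.***

- **We do not reduce the bias.** For general nonconvex networks with weight norm at most $C$, Zhang et al.'s bound for the exact Newton point is at least $2C$ whenever the Hessian has a nonpositive eigenvalue. Our gains matter when sampling error dominates, as in the last case of Proposition 4.2, where the Newton error is of order $R^2$.
- **The lower bounds treat the solver as a black box.** They concern independent isotropic reference noise. They do not cover methods that make full passes over the retained data.
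- **The certificate covers the releases.** It does not cover the stored anchors.
- **The results are theoretical.** We have not optimized the constants, and we report no experiments.

## 5. Related Works

### 5.1 Certified Unlearning

Newton updates were certified for convex models by Guo et al. (2020) and Sekhari et al. (2021), and combined with LiSSA for deep networks by Zhang et al. (2024). For sequences of releases, Shang et al. (2026) use conjugate gradients and noise proportional to $\sqrt k$ times the error tolerance. Kuang & Xia (2026) avoid this factor with correlated noise when consecutive errors are close, and prove minimax results among fixed Gaussian covariances. Fresh sampling errors need not be close from one request to the next, so our results address a different source of error.

Exact certificates for Gaussian mixtures are known under constraints on the distances between component means (Schuchardt et al., 2024). Such constraints allow all shifts to point the same way, and so do not capture the cancellation in Theorem 2.2.

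### 5.2 Sampling from Noisy Estimates

It is known that matching moments brings Gaussian smoothings closer (Chen & Niles-Weed, 2022). Das et al. (2023) use this effect, with a covariance correction, for stochastic-gradient sampling. It is also known that unbiased estimates can yield exact or highly accurate samples, through Bernoulli factories (Keane & O'Brien, 1994), Poisson product estimators (Beskos et al., 2006), and rejection sampling with stochastic queries (Chen et al., 2026). To our knowledge, the exact certificate of Theorem 2.2 and the tight dimension-free tradeoff for every fixed $N$ are new.

Several ingredients are borrowed. Turning a signed kernel into a sampler by rejection follows Lou et al. (2025). Normalizing by a Gamma variable appears in Huber (2017). The positivity argument for (2) is the ratio induction of Heilmann & Lieb (1972). The sign flip is the skew-symmetric construction of Azzalini (1985). The lower bound uses moment-matched priors, as in Cai & Low (2011), and Lemma A.1 is a special case, up to the constant, of an inequality of Kontorovich (2025).

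## 6. Conclusion

The sampling error of a stochastic solver is much cheaper to certify than a systematic error of the same size. We found its exact cost under additive Gaussian noise and, up to absolute constants, its cost under the best mechanism. Each additional independent estimate improves the exponent of the number of requests, and logarithmically many remove the dependence. The bias of the update then remains the main obstacle for deep networks.

## A. Proofs

Throughout, $\xi$ is a standard normal variable and $g$ is a standard Gaussian vector.

### A.1 Proof of Theorem 2.2

Write $U\preceq V$ if $\mathbb E\psi(U)\le\mathbb E\psi(V)$ for every convex Lipschitz $\psi$. When the means agree, it suffices to check the functions $\psi(u)=(u-c)_+$.

*One release.* Rescale so that $\sigma=1$. Let $Z$ be the error, so $\mathbb EZ=0$ and $\|Z\|\le a$. The likelihood ratio of $Z+g$ against $g$ is $\Lambda(g)=\mathbb E_Z\,e^{\langle Z,g\rangle-\|Z\|^2/2}$. We claim that
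$$\Lambda(g)\preceq\Lambda^\circ:=e^{-a^2/2}\cosh(a\xi).\tag{3}$$

Append to $Z$ the coordinate $\pm\sqrt{a^2-\|Z\|^2}$, with an independent fair sign. The new vector is centered, and the old likelihood ratio is a conditional expectation of the new one. By Jensen's inequality, we may therefore assume $\|Z\|=a$.

It remains to compare $U=\mathbb E_Ze^{\langle Z,g\rangle}$ with $\cosh(a\xi)$. Both are at least $1$ and have mean $e^{a^2/2}$, which settles $c\le1$. For $c>1$, choose $u_0>0$ with $\cosh u_0=c$, and put
$$f(u)=e^u-\frac{\sinh u_0}{u_0}\,u-c.$$
This function is convex and vanishes at $\pm u_0$, so $f_+(u)=f(u)\mathbf 1_{|u|>u_0}$. Since $\mathbb EZ=0$, we have $U-c=\mathbb E_Zf(\langle Z,g\rangle)$. Jensen's inequality and the symmetry of $\xi$ give
$$\mathbb E(U-c)_+\le\mathbb E\big[f(a\xi)\mathbf 1_{|a\xi|>u_0}\big]=\mathbb E\big(\cosh(a\xi)-c\big)_+ .$$
This proves (3).

*Composition.* Given the earlier releases, the next error is still centered and bounded. Hence $dP/dQ$ is a product of $k$ factors, each satisfying (3) under $Q$ conditionally on the past. If $\psi$ is convex and Lipschitz, so is $u\mapsto\mathbb E\psi(u\Lambda^\circ)$. We can therefore replace the factors, from last to first, by independent copies of $\Lambda^\circ$. This gives $dP/dQ\preceq\Lambda_k$.

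The least valid $\delta$ is the larger of $\mathbb E_Q(dP/dQ-e^\varepsilon)_+$ and $\mathbb E_Q(1-e^\varepsilon\,dP/dQ)_+$, which proves sufficiency. Independent errors $\pm\Delta e_1$ with fair signs give equality, which proves necessity.

*The limit.* Uniformly in $u$, we have $\ln\cosh u=u^2/2-u^4/12+O(u^6)$. With $ka^4=2\mu^2$, the central limit theorem and the law of large numbers give $\ln\Lambda_k\Rightarrow\mathcal N(-\mu^2/2,\mu^2)$. This is the law of the log-likelihood ratio of $\mathcal N(\mu,1)$ against $\mathcal N(0,1)$. Since $\mathbb E(\Lambda_k-c)_+=1-c+\mathbb E(c-\Lambda_k)_+$, both quantities in the theorem are expectations of bounded continuous functions of $\Lambda_k$. Both converge to $\delta_\mu(\varepsilon)$. ∎

### A.2 Proof of Proposition 3.2

An $(\varepsilon,\delta)$ certificate implies $\mathrm{TV}(P,Q)\le1-e^{-\varepsilon}+\delta\le\rho$, where $\rho:=\varepsilon+\delta$. We combine this with the following lemma.

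**Lemma A.1.** *If $|f|\le1$ and $\eta=\mathbb E_{Q_1}f-\mathbb E_{Q_2}f>0$, then $\mathrm{TV}(Q_1^{\otimes k},Q_2^{\otimes k})\ge\frac18\min\{1,\sqrt k\,\eta\}$.*

*Proof.* Replace each observation $y$ by a random sign with mean $f(y)$. Under $Q_j$ these signs have mean $m_j$, with $m_1-m_2=\eta$. Put $\tau=\min\{k^{-1/2},(k\eta)^{-1}\}$. At frequency $\arctan\tau$, the characteristic function of the sum of the signs is
$$\phi_j=(1+\tau^2)^{-k/2}(1+\mathrm im_j\tau)^k .$$
Each $\phi_j$ has modulus at least $e^{-1/2}$. Their arguments differ by some $\vartheta\in[k\tau\eta/2,\,k\tau\eta]$, where $k\tau\eta=\min\{1,\sqrt k\eta\}$. Therefore
$$2\,\mathrm{TV}\ge|\phi_1-\phi_2|\ge e^{-1/2}\sin\vartheta\ge\tfrac14\min\{1,\sqrt k\,\eta\}.\qquad∎$$

Now take $z_t=w_t^*=0$, and let the estimates be $\pm Re_1$ with independent fair signs. Put $u=\min\{1,R/(\sigma\sqrt N)\}$ and $\omega=u\sqrt N/R\le1/\sigma$. The means of $\cos(\omega y_1)$ under noisy retraining and under averaging differ by
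$$\eta=e^{-\omega^2\sigma^2/2}\big(1-\cos^N(u/\sqrt N)\big)\ge e^{-1/2}\big(1-e^{-u^2/2}\big)\ge0.238\,u^2 .$$
Since $\rho\le1/40$, Lemma A.1 gives $u^2\le34\rho/\sqrt k<1$. Thus $u=R/(\sigma\sqrt N)$, and the claim follows. ∎

### A.3 Proof of Lemma 3.3

Use $X_i$, $\theta$ and $v_i$ from Section 3, and put
$$m=N+1,\qquad a=R/\sigma,\qquad x=a/\sqrt m,\qquad\nu=a/T.$$
Then $\|\theta\|\le a$, $\|v_i\|\le\nu$ and $x\le1/32$. Let $\gamma$ be the standard Gaussian measure. Densities and norms $\|\cdot\|_p$ are taken with respect to $\gamma$. The target density is $K(y)=e^{\langle\theta,y\rangle-\|\theta\|^2/2}$. We repeatedly use $m!\ge(m/e)^m$ and $m\ge2$.

*Step 1: norm bounds.* Differentiating $\varphi(y-u)/\varphi(y)=\mathbb E_ge^{\langle u,y+\mathrm ig\rangle}$ at $u=0$ gives
$$h_S(y):=\frac{\prod_{i\in S}(-\langle v_i,\nabla\rangle)\,\varphi(y)}{\varphi(y)}=\mathbb E_g\prod_{i\in S}\langle v_i,y+\mathrm ig\rangle .$$
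Hence $W_S=\mathbb E_g\prod_{i\in S}(1+\langle v_i,y+\mathrm ig\rangle)$ and $\nabla W_S=\sum_{j\in S}v_jW_{S\setminus\{j\}}$. Applying $1-\langle v_i,\nabla\rangle$ to $W_S\varphi$ now proves (2).

Let $p$ be even and $|S|=j$. For $y\sim\gamma$, the variable $|\langle v_i,y+\mathrm ig\rangle|^2$ is $\|v_i\|^2$ times a $\chi^2_2$ variable. Jensen's and Hölder's inequalities give
$$\|h_S\|_p\le\nu^j\big(2^{pj/2}(pj/2)!\big)^{1/p}\le(\sqrt p\,\nu)^j\sqrt{j!}\,,\tag{4}$$
where we used $(pj/2)!\le(p/2)^{pj/2}(j!)^{p/2}$. Since $W=\sum_Sh_S$ and $j!\le m^j$, we obtain
$$\max\{\|W\|_p,\|W-1\|_p\}\le(1+\nu\sqrt{pm})^N.\tag{5}$$

*Step 2: truncation of the series.* By (1), $K-\mathbb EW$ is the part of the Hermite expansion of $K$ of degree at least $m$. Apply (4) with every vector equal to $\theta$. Whenever $x\le1/4$, consecutive terms below have ratio at most $1/2$, so
$$\|K-\mathbb EW\|_4\le\sum_{j\ge m}\frac{(2a)^j}{\sqrt{j!}}\le\frac{2(2a)^m}{\sqrt{m!}}\le2(3.3x)^m.\tag{6}$$

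*Step 3: small $T$.* Let $\overline W$ be the density of the normalized output, given $T$ and the estimates. If $T<6a\sqrt m$, then $\overline W=1$. By (5),
$$\mathbb E\big[\|\overline W-W\|_4;\ T<6a\sqrt m\big]\le\frac1{N!}\int_0^{6a\sqrt m}(u+2a\sqrt m)^N\,du\le(8ex)^m\le(22x)^m.\tag{7}$$

*Step 4: large $T$.* Now let $T\ge6a\sqrt m$, so that $m\nu^2\le1/36$. Let $E=\{y:\max_i|\langle v_i,y\rangle|\le2/3\}$. We claim that on $E$,
$$\tfrac16\le W_{S\cup\{i\}}/W_S\le\tfrac{11}6\qquad\text{for all $S$ and all $i\notin S$.}$$
Use induction on $|S|$, and divide (2) by $W_S$. The first term lies in $[1/3,5/3]$, and the sum has absolute value at most $6N\nu^2\le1/6$. This proves the claim. Thus $0<W\le2^N$ on $E$, the acceptance probabilities are valid, and $\overline W=W\mathbf 1_E/J$ with $J=\int_EW\,d\gamma$.

We have $\gamma(E^c)\le2Ne^{-2/(9\nu^2)}\le2^Ne^{-2/(9\nu^2)}$. By (5), $\|W\|_4\le(4/3)^N$ and $\|W\|_8\le(3/2)^N$. Hölder's inequality gives
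$$\beta:=\|W\mathbf 1_{E^c}\|_4\le\|W\|_8\,\gamma(E^c)^{1/8}\le1.64^Ne^{-1/(36\nu^2)}\le1.64^Ne^{-m}<\tfrac14 .$$
Since $\int W\,d\gamma=1$, we get $|1-J|\le\beta$ and $J\ge3/4$. In particular, the expected number of trials is at most $\frac43\,2^N$. From $\overline W-W=(1-J)\overline W-W\mathbf 1_{E^c}$, we obtain
$$\|\overline W-W\|_4\le\beta\big(1+(4/3)^m\big)\le2.2^m\,e^{-T^2/(36a^2)}.$$
By Cauchy–Schwarz, $\Gamma(m/2+1)\le\sqrt{m!}$. Hence
$$\mathbb E\,e^{-T^2/(36a^2)}\le\frac1{N!}\int_0^\infty u^Ne^{-u^2/(36a^2)}\,du=\frac{(6a)^m\,\Gamma(m/2+1)}{m!}\le(6\sqrt e\,x)^m .$$
Therefore
$$\mathbb E\big[\|\overline W-W\|_4;\ T\ge6a\sqrt m\big]\le(22x)^m.\tag{8}$$

*Step 5: conclusion.* Let $D=\mathbb E\overline W-K$. By (6)–(8), $\|D\|_4\le2.05\,(22x)^m\le(31.5x)^m$. Cauchy–Schwarz gives
$$\chi^2=\int\frac{D^2}K\,d\gamma\le\|D\|_4^2\,\|K^{-1}\|_2\le\|D\|_4^2\,e^{3a^2/2}.\tag{9}$$
Since $a^2=mx^2$ and $x\le1/32$, this is at most $(32x)^{2m}$. ∎

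### A.4 Proof of Theorem 3.4

For later use, we allow a general common conditional mean $\bar w_t$. Define a law $\overline P$ on sequences of releases as follows. Given earlier releases $y_{<t}$, the next release has law
$$\overline P_t(\cdot\mid y_{<t})=\mathbb E\big[\mathcal N(\bar w_t,\sigma^2I)\ \big|\ y_{<t}\big],$$
where the expectation is over the hidden history of the actual process. On a null set of histories, we use the kernel of $Q$. Under Assumption 3.1, $\overline P=Q$.

Lemma 3.3 applies conditionally on the full history and gives $\mathrm{KL}\le\chi^2\le\delta^2/k$. By joint convexity, the same bound on $\mathrm{KL}$ holds between the kernels $P_t$ and $\overline P_t$. The chain rule gives $\mathrm{KL}(P\|\overline P)\le\delta^2$, and Pinsker's inequality gives $\mathrm{TV}(P,\overline P)\le\delta$. ∎

### A.5 Proof of Theorem 3.5

We use only the first coordinate. Take $z_t=0$ and $w_t^*=\theta_t\in[-R,R]$. Let the estimates be independent variables in $\{\pm R\}$ with mean $\theta_t$. As before, $m=N+1$, $x=R/(\sigma\sqrt m)$ and $\rho=\varepsilon+\delta$.

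*Two priors that no mechanism can distinguish.* Let $\pi_\pm$ be the law of $\frac Rm\sum_{j=1}^mb_j$, where the $b_j$ are fair signs conditioned on $\prod_jb_j=\pm1$. These two laws agree on all polynomials of degree at most $N$. The probability of any outcome of $N$ estimates is such a polynomial in $\theta_t$. Thus, whether the $\theta_t$ are drawn independently from $\pi_+$ or from $\pi_-$, the releases have the same law $P_0$.

Averaging the certificate over the prior shows that $P_0$ is $(\varepsilon,\delta)$-close to both $Q_+^{\otimes k}$ and $Q_-^{\otimes k}$, where $Q_\pm=\pi_\pm*\mathcal N(0,\sigma^2)$.

At frequency $\omega=um/R$, the characteristic function of $\pi_\pm$ is $\cos^mu\pm(\mathrm i\sin u)^m$. Take $f(y)=\cos(\omega y-m\pi/2)$. For $0<u\le\min\{x,\pi\}$,
$$\eta:=\mathbb E_{Q_+}f-\mathbb E_{Q_-}f=2e^{-mu^2/(2x^2)}\sin^mu\ge2\big(e^{-1/2}\sin u\big)^m.\tag{10}$$

*Part 1.* We first show that $x\le2.25$. This is clear if $2\sigma>R$. Otherwise, compare $\theta_1=0$ with $\theta_1=2\sigma$, keeping all other $\theta_t$ equal to zero. The two reference laws are at total variation $2\Phi(1)-1>0.68$. The two laws of the estimates have $\mathrm{KL}\le N(2\sigma/R)^2$, and hence total variation at most $\sqrt{2N}\sigma/R$. Therefore $0.68\le2\rho+\sqrt{2N}\sigma/R$, which gives $x\le2.25$.

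On this range, $e^{-1/2}\sin x\ge x/5$. Taking $u=x$ in (10) gives $\eta\ge2(x/5)^m$. Lemma A.1 gives
$$\tfrac18\min\{1,\sqrt k\,\eta\}\le\mathrm{TV}(Q_+^{\otimes k},Q_-^{\otimes k})\le2\rho<\tfrac18 .$$
Hence $(x/5)^m\le8\rho/\sqrt k$. Since $m\ge2$, this yields $x\le15(\rho/\sqrt k)^{1/m}$.

*Part 2.* Take $u=\min\{x,1\}$ in (10), so that $\eta\ge2(u/2)^m$. Threshold the average of $f$ over the $k$ releases midway between its two means. By Hoeffding's inequality, this test errs with probability at most $e^{-k\eta^2/8}$ under each $Q_\pm^{\otimes k}$. The two error events partition the space, so their $P_0$-probabilities sum to one. Therefore
$$1\le2e^{\varepsilon-k\eta^2/8}+2\delta .$$
For $\delta\le1/4$, this gives $(u/2)^{2m}\le(2\varepsilon+3)/k$. The assumption on $k$ forces $u<1$, so $u=x$, and the claim follows. ∎

### A.6 Proof of Theorem 3.6

We use the notation of A.3, with $\overline W$ now the conditional output density of Algorithm 2. Since $\mathrm{clip}$ is odd, the vectors $b_1g_1,\dots,b_Ng_N$ have joint density
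$$\Pi_c(g_1,\dots,g_N)=\prod_i\big(1+\mathrm{clip}(\sqrt N\langle v_i,g_i\rangle)\big)$$
with respect to $\gamma^{\otimes N}$. Let $\Pi$ be the same product without clipping.

Under $\gamma^{\otimes N}$, the conditional expectation of $\Pi_c$ given $y=N^{-1/2}\sum_ig_i$ is $\overline W(y)$. That of $\Pi$ is $W(y)$. Indeed, after scaling by $N^{-1/2}$, the $i$th signed factor is $1-\langle v_i,\nabla\rangle$ applied to the density of $\mathcal N(0,I/N)$, and these factors convolve to $W\varphi$. Conditional expectation contracts every $L^p$ norm, so we may bound $\Pi_c-\Pi$.

*Case $m<2\ell$.* Here $(12a)^m\le\delta/\sqrt k\le1$. Put $U=\sqrt N\max_i|\langle X_i,g_i\rangle|$. The two products agree unless $T<U$, in which case both are at most $(2U/T)^N$ in absolute value. Thus $\mathbb E_T|\Pi_c-\Pi|\le(2U)^m/N!$.

The moment bound used in (4) gives $\|\xi^m\|_4\le2^m\sqrt{m!}$. Hence, for fixed estimates, $\|U^m\|_4\le m^{1/4}(2a\sqrt m)^m\sqrt{m!}$. It follows that
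$$\|\mathbb E\overline W-\mathbb EW\|_4\le m^{5/4}(4\sqrt e\,a)^m\le(10.5a)^m .$$
Together with (6) and (9), this gives $\chi^2\le(12a)^{2m}\le\delta^2/k$. The argument of A.4 now gives $\mathrm{TV}(P,\overline P)\le\delta$.

*Case $m\ge2\ell$.* Here $x\le1/(40\sqrt\ell)$ and $2^{-m}\le e^{-\ell}$. If $T\ge m/8$, then $\sqrt N\|v_i\|\le\tau:=1/(5\sqrt\ell)$. Clipping changes each factor in $L^1$ by at most
$$\mathbb E(\tau|\xi|-1)_+\le\tau e^{-1/(2\tau^2)}\le e^{-\ell}/5 .$$
The factors are independent, and each clipped factor has $L^1$ norm one. Hence
$$\|\Pi_c-\Pi\|_1\le(1+e^{-\ell}/5)^N-1\le0.4\,me^{-\ell}.$$
For smaller $T$, we use $\|\overline W-W\|_1\le1+\|W\|_4$ and (5):
$$\mathbb E\big[\|\overline W-W\|_1;\ T<m/8\big]\le\frac2{N!}\int_0^{m/8}(u+2mx)^N\,du\le2\big(e(\tfrac18+2x)\big)^m\le2\cdot2^{-m}.$$
The term (6) is at most $2^{-m}$. Altogether,
$$\|\mathbb E\overline W-K\|_1\le(0.4m+3)e^{-\ell}\le\delta/k .$$
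This bound survives averaging over the hidden history. Summing over the $k$ requests gives $\mathrm{TV}(P,\overline P)\le\delta$.

In both cases, $\overline P=Q$ under Assumption 3.1. ∎

### A.7 Proof of Proposition 4.1

Sections A.4 and A.6 prove $\mathrm{TV}(P,\overline P)\le\delta$ without using $\bar w_t=w_t^*$.

Let $\alpha=\mu/\sqrt k$. Under $Q$, each conditional likelihood ratio of $\overline P$ against $Q$ is a mixture of variables $e^{\langle u,g\rangle-\|u\|^2/2}$ with $\|u\|\le\alpha$. Each of these is $\preceq e^{\alpha\xi-\alpha^2/2}$, because the two have the laws of an exponential Brownian martingale at times $\|u\|^2\le\alpha^2$. By Jensen's inequality, the same holds for the mixture.

The composition argument of A.1 now gives $d\overline P/dQ\preceq e^{\mu\xi-\mu^2/2}$. So $\overline P$ and $Q$ are $(\varepsilon,\delta_\mu(\varepsilon))$-close. Replacing $\overline P$ by $P$ adds at most $e^\varepsilon\delta$ to either inequality in Definition 2.1. ∎

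### A.8 Proof of Proposition 4.2

Each matrix $I-(\nabla^2l(z,x_j)+\lambda I)/H$ has eigenvalues in $[0,2L/H]$. Hence
$$\frac{\|p_s\|}H\le\frac GH\sum_{j\ge0}\Big(\frac{2L}H\Big)^j=\frac G{\lambda-L}=R .$$
Let $A=\nabla^2\mathcal L(z)+\lambda I$, so that $\|A^{-1}\|\le1/(\lambda-L)$. By independence of the samples,
$$\frac{\mathbb Ep_s}H=\frac1H\sum_{j=0}^s\Big(I-\frac AH\Big)^jr=A^{-1}r-A^{-1}\Big(I-\frac AH\Big)^{s+1}r,$$
which gives the second bound.

Finally, $F$ is $(\lambda-L)$-strongly convex, so $\|z-w^*\|\le\|r\|/(\lambda-L)\le R$. Since $\nabla F(w^*)=0$ and the Hessian of $F$ is $M$-Lipschitz,
$$\|w^{\rm N}-w^*\|\le\|A^{-1}\|\,\big\|A(z-w^*)-\nabla F(z)+\nabla F(w^*)\big\|\le\frac{MR^2}{2(\lambda-L)}.\qquad∎$$
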